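\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\title{Exact Representation of Continuous Functionals on Compact Sets via Three Linear Measurements of a Fixed Feature Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Kolmogorov--Arnold theorem in which the number of terms does not depend on the dimension.
Every compact metric space, including the Hilbert cube, embeds in a Hilbert space so that each continuous functional on it is exactly a sum of three continuous functions of linear measurements.
The embedding is fixed, while the measurements and the scalar nonlinearities are fitted to the functional.
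Three terms are necessary, for every embedding, as soon as the space contains a disc.
By comparison, measurements chosen in advance require $2d+1$ terms in dimension $d\ge2$, and no finite number of them suffices in infinite dimension.
\end{abstract}

\noindent\textbf{Keywords:} Kolmogorov--Arnold theorem; exact representation; compact sets; linear measurements; scalar nonlinearities; ridge functions; feature maps; topological dimension

\section{Introduction}
A standard model for a functional of inputs $x=(x_1,\dots,x_n)\in H^n$, where $H$ is a real Hilbert space, is
\begin{equation}\label{eq:model}
  \sum_{j=1}^r \zeta_j\Bigl(\sum_{i=1}^n \varphi_{ji}(x_i)\Bigr),
  \qquad \varphi_{ji}\in H^*,\quad \zeta_j\in C(\R).
\end{equation}
Penkin and Krylov \cite[Statement~3.1]{funkan} proposed this formula as a functional analogue of the Kolmogorov--Arnold theorem. They later proved that such sums are dense in $C(K)$ for every compact $K\subset H^n$ \cite{kp}. Kolmogorov's theorem \cite{kolmogorov} gives two things that density does not: equality, and a fixed number of terms. This paper asks whether both can be had for functionals.

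Dimension theory suggests that they cannot. In geometric form, the theorem of Kolmogorov and Ostrand \cite{ostrand} embeds a $d$-dimensional compact space in $\R^{2d+1}$ so that every continuous function on it is a sum of continuous functions of the coordinates. Sternfeld \cite{sternfeld} proved that $2d+1$ cannot be lowered when $d\ge2$. On an infinite-dimensional compact space, even a countable supply of inner functions is too small \cite{fg}.

These lower bounds miss one feature of \eqref{eq:model}: the measurements are learned. This is a limited freedom, because measurements of bounded norm are equicontinuous, while the target can be arbitrarily rough. We show that it nevertheless removes all dependence on the dimension. For each compact metric space $K$ there is one embedding $\iota\colon K\to\ell^2$ such that every $f\in C(K)$ is of the form
\[
  f(x)=\zeta_1\bigl(\langle w_1,\iota(x)\rangle\bigr)+\zeta_2\bigl(\langle w_2,\iota(x)\rangle\bigr)+\zeta_3\bigl(\langle w_3,\iota(x)\rangle\bigr).
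\]
In particular, if $H$ is infinite-dimensional, every compact $K\subset H^n$ has an arbitrarily small deformation on which \eqref{eq:model} represents all continuous functionals with $r=3$.

Section~\ref{sec:lower} shows that two terms never suffice if $K$ contains a disc. Appendix~\ref{app:smooth} shows that no finite number suffices on a set containing a $C^1$ surface. Thus a deformation is needed in general, and it cannot be smooth.

The proof refines the representation step by step. The difficulty is that a correction to $f$, however rough, must be absorbed by an arbitrarily small change of the inner functions. Doing this directly would add a dimension to their joint image at every step. We prevent this by folding the image, so that over each thin slab $\{a\le f\le b\}$ it is a limit of one-dimensional sets.

\section{Main result}

\begin{theorem}[Three terms suffice]\label{thm:main}
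Let $K$ be a compact metric space. There is a topological embedding $\iota\colon K\to\ell^2$ with the following property. For every $f\in C(K)$ there exist $w_1,w_2,w_3$ in the unit ball of $\ell^2$ and continuous functions $\zeta_1,\zeta_2,\zeta_3\colon\R\to\R$ such that
\[
  f(x)=\sum_{j=1}^3\zeta_j\bigl(\langle w_j,\iota(x)\rangle\bigr)\qquad\text{for all }x\in K.
\]
\end{theorem}

\begin{proof}
We use the maximum norm on $\R^3$ and the supremum norm on functions. A \emph{graph} is a finite union of segments and points in $\R^3$. For a map $h\colon G\times[0,1]\to\R^3$, the \emph{track} of $g\in G$ is $h(\{g\}\times[0,1])$.

\medskip
\textbf{Step 1 (zigzags and their level sets).}
A \emph{zigzag of height} $A>0$ is a continuous function $z\colon\R\to\R$ together with a division of $\R$ into closed intervals, called \emph{pieces}, whose lengths are bounded above and away from zero. The endpoints of the pieces are the \emph{nodes}. We require that $z$ take values in $A\Z$ at the nodes, and that on each piece it be affine and change by $\pm A$. The direction need not reverse at a node.

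The midpoints of the pieces are the \emph{cuts}. If $t$ is a cut, let $J_z(t)$ be the image under $z$ of its piece. Otherwise let $J_z(t):=\{z(t_0)\}$, where $t_0$ is the nearer endpoint of a piece containing $t$. Thus $J_z$ is a step function with its jumps filled in.

A \emph{frame} is a triple $(z_1,z_2,z_3)$ of zigzags of the same height $A$. For $y\in\R^3$ put
\[
  F(y):=\sum_{j=1}^3z_j(y_j),\qquad J(y):=\sum_{j=1}^3J_{z_j}(y_j).
\]
Then $J(y)$ is an interval with endpoints in $A\Z$. Its length is $A$ times the number of coordinates of $y$ that are cuts, and
\begin{equation}\label{eq:JF}
  |s-F(y)|\le 3A/2\qquad\text{for }s\in J(y).
\end{equation}

The planes $\{y_j=c\}$, where $c$ is a cut of $z_j$, divide $\R^3$ into a complex of boxes, rectangles, edges and vertices. We call it the \emph{grid}, and take its cells to be closed. The interval $J$ is constant on the relative interior of each cell and can only grow on its faces. Hence, for $m\in\Z$,
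\[
  S_m:=\{y: J(y)\supset[mA,(m+1)A]\},\qquad
  \Gamma_m:=S_{m-1}\cap S_m
\]
are subcomplexes of the grid, of dimensions at most $2$ and at most $1$ respectively.

\medskip
\textbf{Step 2 (folding a homotopy).}
Put $I_0:=[0,5/8]$ and $I_1:=[3/8,1]$.

\begin{claim}\label{cl:fold}
Let $X$ be a finite subcomplex of the grid of dimension at most $2$, and let $G$ be a graph. Let $h\colon G\times[0,1]\to X$ be Lipschitz and map $G\times\{0,1\}$ into the $1$-skeleton. Then there is a continuous map $h^*\colon G\times[0,1]\to X$ such that
\begin{itemize}
\item[(a)] $h^*(g,t)$ lies in a cell that meets the track of $g$ under $h$.
\end{itemize}
Moreover, for every $\delta>0$ there are a subdivision of $X$ into rectangular cells of diameter at most $\delta$, and Lipschitz maps $\beta^i$ from $G\times I_i$ into its $1$-skeleton $(i=0,1)$, such that
\begin{itemize}
\item[(b)] for each $(g,t)$, one cell of the subdivision contains $h^*(g,t)$ and those $\beta^i(g,t)$ that are defined;
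\item[(c)] $h^*,\beta^0,\beta^1$ do not depend on $t$ for $t\in[3/8,5/8]$, and, where defined, they equal $h(g,0)$ for $t\le1/8$ and $h(g,1)$ for $t\ge7/8$.
\end{itemize}
\end{claim}

The point of the claim is that $h^*$ does not depend on $\delta$.

To prove it, we first reparametrize time. By the area formula for Lipschitz maps, almost every point of a rectangle of $X$ has finitely many preimages under $h$. Choose one such interior point in each rectangle, and call the resulting set $P_0$. Only finitely many tracks meet $P_0$, and these tracks have zero area. So we can choose a set $P_1$, again with one interior point in each rectangle, such that no track meets both $P_0$ and $P_1$.

The sets of $g\in G$ whose tracks meet $P_0$ and $P_1$ are closed and disjoint. Take a Lipschitz function $\theta\colon G\to[0,1]$ equal to $0$ on the first and to $1$ on the second. Let $\rho(g,\cdot)$ equal $0$ on $[0,1/8]$, $\theta(g)$ on $[3/8,5/8]$ and $1$ on $[7/8,1]$, and be affine in between. Set
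\[
  \widetilde h(g,t):=h\bigl(g,\rho(g,t)\bigr),\qquad Y_i:=\widetilde h(G\times I_i).
\]
If the track of $g$ meets $P_i$, then for $t\in I_i$ the point $\widetilde h(g,t)=h(g,i)$ lies in the $1$-skeleton. Hence the compact set $Y_i$ misses $P_i$.

Next we spread these holes. Let $X^{[l]}$ be the subdivision of $X$ obtained by halving all sides $l$ times. We construct Lipschitz homeomorphisms $T_l$ of $X$ such that each of $T_l(Y_0)$ and $T_l(Y_1)$ omits an interior point of every rectangle of $X^{[l]}$. Start with $T_0=\mathrm{id}$.

Given $T_l$, consider a rectangle of $X^{[l]}$. The omitted sets are relatively open, so we can choose eight distinct interior points, four outside $T_l(Y_0)$ and four outside $T_l(Y_1)$. Compactly supported diffeomorphisms of an open rectangle act transitively on ordered $8$-tuples of distinct points. Choose one that sends each quadruple into the interiors of the four quarters of the rectangle, one point to each. Doing this in every rectangle and composing with $T_l$ gives $T_{l+1}$.

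For $l'\ge l$, the map $T_{l'}T_l^{-1}$ preserves every cell of $X^{[l]}$ and fixes its $1$-skeleton pointwise. Therefore $T_l$ converges uniformly to a continuous map $T$, and $T(y)$ lies in the smallest cell of $X^{[l]}$ containing $T_l(y)$. Put $h^*:=T\circ\widetilde h$. This gives (a).

Given $\delta$, choose $l$ so that the cells of $X^{[l]}$ have diameter at most $\delta$. Let $\beta^i$ be $T_l\circ\widetilde h$ on $G\times I_i$, followed in each rectangle of $X^{[l]}$ by radial projection onto the boundary from a point omitted by $T_l(Y_i)$. These maps are Lipschitz and satisfy (b). Property (c) follows from the form of $\rho$, because $T$, $T_l$ and the radial projections fix the $1$-skeleton of $X$. Claim~\ref{cl:fold} is proved.

\medskip
\textbf{Step 3 (models of a function).}
For $f\in C(K)$ and $A>0$, consider the slabs
\[
  K_m:=\{x\in K: mA\le f(x)\le(m+1)A\}.
\]
A \emph{model of $f$ of height $A$} consists of a frame of height $A$ and, for each of the finitely many nonempty slabs, the following data:
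\begin{itemize}
\item a graph $G_m$ and a continuous map $a_m\colon K_m\to G_m$;
\item a Lipschitz map $h_m\colon G_m\times[0,1]\to S_m$ with $h_m(g,0)\in\Gamma_m$ and $h_m(g,1)\in\Gamma_{m+1}$ for all $g$.
\end{itemize}
We require the maps $x\mapsto h_m(a_m(x),f(x)/A-m)$ to agree where two slabs meet.

For each model, fix finite subcomplexes $X_m\subset S_m$ containing the images of the $h_m$, with $X_m=\emptyset$ for empty slabs. Fix also maps $h_m^*$ as in Claim~\ref{cl:fold}. The \emph{inner map} of the model is
\[
  \Phi(x):=h_m^*\bigl(a_m(x),\,f(x)/A-m\bigr),\qquad x\in K_m.
\]
It is well defined and continuous by (c). Since $\Phi(K_m)\subset S_m$, we have $f(x)\in J(\Phi(x))$, so \eqref{eq:JF} gives
\begin{equation}\label{eq:error}
  \|f-F\circ\Phi\|\le 3A/2.
\end{equation}

\begin{claim}\label{cl:refine}
Let $f$ have a model of height $A$, with zigzags $z_j$ and inner map $\Phi$. Let $f'\in C(K)$ satisfy $\|f'-f\|\le A/32$, and let $\delta>0$. Then $f'$ has a model of height $A/64$, with zigzags $z_j'$ and inner map $\Phi'$, such that
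\[
  \|z_j'-z_j\|\le A,\qquad \|\Phi'-\Phi\|\le12\delta.
\]
\end{claim}

Primes refer to the new model, never to derivatives. Steps 4--6 prove this claim. After dividing $f$, $f'$ and the $z_j$ by $A$, we may assume $A=1$.

\medskip
\textbf{Step 4 (passing to the slabs of $f'$).}
Let $\beta_m^0,\beta_m^1$ be the maps that Claim~\ref{cl:fold} provides for $h_m^*$ and $\delta$. Put
\[
  \beta_m(g,t):=(1-t)\,\beta_m^0(g,1/2)+t\,\beta_m^1(g,1/2),\qquad t\in[0,1].
\]
By (b), each track of $\beta_m$ lies in a cell of the subdivision of $X_m$. For $x\in K_m$ write $g=a_m(x)$, $t=f(x)-m$ and $t'=f'(x)-m$, and define
\[
  v(x):=\begin{cases}
  \beta_m^0(g,t), & t'\le 32/64,\\
  \beta_m(g,64t'-32), & 32/64\le t'\le33/64,\\
  \beta_m^1(g,t), & t'\ge33/64.
  \end{cases}
\]
Since $|t-t'|\le1/32$, in the three cases we have $t\in I_0$, $t\in I_0\cap I_1$ and $t\in I_1$. By (c), the cases agree where they overlap, and so do the definitions on adjacent slabs. Thus $v\colon K\to\R^3$ is continuous. By (b), $\|v-\Phi\|\le\delta$.

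For each nonempty slab $K_k':=\{k/64\le f'\le(k+1)/64\}$ we now find a graph $G_k'$, a continuous map $a_k'\colon K_k'\to G_k'$, and a Lipschitz map $\gamma_k\colon G_k'\times[0,1]\to\R^3$ with tracks of diameter at most $\delta$, such that
\begin{equation}\label{eq:v}
  v(x)=\gamma_k\bigl(a_k'(x),\,64f'(x)-k\bigr)\qquad\text{for }x\in K_k'.
\end{equation}
There are three possibilities for the interval $[k/64,(k+1)/64]$.
\begin{itemize}
\item It lies in some $[m-1/16,m+1/16]$. Then $|f-m|\le3/32<1/8$ on $K_k'$. By (c), $v$ maps $K_k'$ into the graph $G_k':=\Gamma_m\cap(X_{m-1}\cup X_m)$. Take $a_k':=v$ and $\gamma_k(g,t):=g$.
\item It equals some $[m+32/64,m+33/64]$. Then $K_k'\subset K_m$. Take $G_k':=G_m$, $a_k':=a_m$ and $\gamma_k:=\beta_m$.
\item It is any other subinterval of some $[m+1/16,m+15/16]$. Again $K_k'\subset K_m$. Let $G_k'$ be the $1$-skeleton of the subdivision of $X_m$, and take $a_k':=v$ and $\gamma_k(g,t):=g$.
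\end{itemize}
The map $\gamma_k$ takes values in $\Gamma_m$ in the first case and in $S_m$ in the other two. Hence, for all $g\in G_k'$ and $t\in[0,1]$, the pair $\bigl(\gamma_k(g,t),(k+t)/64\bigr)$ belongs to
\[
  \Omega:=\{(y,s)\in\R^3\times\R: [s-1/16,\,s+1/16]\subset J(y)\}.
\]

\medskip
\textbf{Step 5 (refining the zigzags).}
Let $\omega\in(0,\delta)$ be less than a tenth of the length of every old piece. For each cut $c$ of $z_j$, call $[c-\omega,c+\omega]$ a \emph{ramp}. On it, let $z_j'$ pass affinely from the value of $J_{z_j}$ just left of $c$ to its value just right of $c$. Divide the ramp into $64$ equal pieces.

On the \emph{gap} between two consecutive ramps, $J_{z_j}$ has a single value $b$. Divide the gap into $2M$ equal pieces, and let $z_j'$ take the values $b$ and $b+1/64$ alternately at their endpoints, starting and ending with $b$.

Choose $M$, independently of $\omega$, so that all new pieces have length at most $\delta$. The slopes on the gaps are then bounded in absolute value by some $L$ independent of $\omega$. Now fix $\omega$ so small that $1/(2\omega)\ge2L+1$. The $z_j'$ form a frame of height $1/64$, and $\|z_j'-z_j\|\le1$.

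We next construct a Lipschitz map $E\colon\Omega\to\R^3$ with
\begin{equation}\label{eq:E}
  F'(E(y,s))=s,\qquad |E(y,s)-y|\le\delta.
\end{equation}
Let $\sigma_j\colon\R\to[-1,1]$ be Lipschitz and equal, within distance $2\omega$ of each old cut, to the sign of the slope of its ramp. Write $\sigma(y):=(\sigma_j(y_j))_{j}$. For $(y,s)\in\Omega$ consider
\[
  p_j(\tau):=z_j'\bigl(y_j+\tau\sigma_j(y_j)\bigr),\qquad |\tau|\le\omega.
\]
The argument of $z_j'$ either stays in a gap or moves in the uphill direction of the adjacent ramp. Hence the slope of $p_j$ is at least $-L$, and
\[
  p_j(-\omega)\le\min J_{z_j}(y_j)+1/64,\qquad p_j(\omega)\ge\max J_{z_j}(y_j).
\]
Since $J(y)$ has positive length, some $y_j$ is an old cut, and for this $j$ the slope of $p_j$ is $1/(2\omega)$ throughout. Therefore $p:=p_1+p_2+p_3$ has slope at least $1$, and
\[
  p(-\omega)\le\min J(y)+3/64<s<\max J(y)\le p(\omega).
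\]
So $p(\tau)=s$ has a unique solution $\tau(y,s)\in(-\omega,\omega)$. This solution is Lipschitz in $(y,s)$, because $p$ is Lipschitz in $y$ and has slope at least $1$ in $\tau$. The map $E(y,s):=y+\tau(y,s)\sigma(y)$ satisfies \eqref{eq:E}. Note also that some coordinate of $E(y,s)$ lies in the interior of a ramp.

\medskip
\textbf{Step 6 (return to the grid).}
Define
\[
  e_k(g,t):=E\bigl(\gamma_k(g,t),\,(k+t)/64\bigr),
\]
and let $C$ be the union of the images of the $e_k$. This set is compact. A \emph{corner} is a point of $\R^3$ whose three coordinates are nodes of the new zigzags. We first move $C$ off the corners without changing $F'$.

Let $q\in C$ be a corner, with $F'(q)=k/64$. Some coordinate of $q$, say the third, is interior to a ramp. Hence $y\mapsto(y_1,y_2,F'(y))$ is a bi-Lipschitz chart near $q$. By \eqref{eq:E},
\[
  C\cap\{F'=k/64\}\subset e_{k-1}(G_{k-1}'\times\{1\})\cup e_k(G_k'\times\{0\}),
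\]
where a term is omitted if its slab is empty. The right side has finite length. So, working in the chart, we can find arbitrarily small vectors $a=(a_1,a_2,0)$ with $q-a\notin C$.

Let $\chi$ be a Lipschitz cutoff function, equal to $1$ near $q$ and supported in a small neighborhood that contains no other corner. For small $a$, the map $\xi\mapsto\xi+\chi(\xi)a$ is a homeomorphism that preserves the third chart coordinate and sends $q-a$ to $q$. Do this in disjoint neighborhoods of the finitely many corners in $C$. We obtain a Lipschitz homeomorphism $\pi$ of $\R^3$ such that $F'\circ\pi=F'$, $\|\pi-\mathrm{id}\|\le\delta$, and $\pi(C)$ contains no corner.

By compactness there is $\mu>0$ such that every $y\in\pi(C)$ has a coordinate with $\dist(z_j'(y_j),\tfrac1{64}\Z)\ge\mu$. Define $\lambda_j\colon\R\to\R$ on each piece of $z_j'$ as follows. It fixes the endpoints, sends the part where $\dist(z_j',\tfrac1{64}\Z)\ge\mu/4$ to the midpoint, and is affine on the two remaining parts. The map $\lambda(y):=(\lambda_j(y_j))_j$ is Lipschitz and moves points by at most $\delta$.

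For every $t$, the set $J_{z_j'}(\lambda_j(t))$ contains a point within $\mu/4$ of $z_j'(t)$. If $\dist(z_j'(t),\tfrac1{64}\Z)\ge\mu$, it contains all of $[z_j'(t)-\mu,z_j'(t)+\mu]$. Adding over the three coordinates, we get
\begin{equation}\label{eq:interior}
  [F'(y)-\mu/2,\,F'(y)+\mu/2]\subset J'(\lambda(y))\qquad\text{for }y\in\pi(C).
\end{equation}

Put $h_k':=\lambda\circ\pi\circ e_k$. By \eqref{eq:E} and \eqref{eq:interior}, the number $(k+t)/64$ is interior to $J'(h_k'(g,t))$. This interval has its endpoints in $\frac1{64}\Z$. Therefore $h_k'$ takes values in $S_k'$, with $h_k'(g,0)\in\Gamma_k'$ and $h_k'(g,1)\in\Gamma_{k+1}'$. By \eqref{eq:v},
\[
  h_k'\bigl(a_k'(x),\,64f'(x)-k\bigr)=\lambda\circ\pi\circ E\bigl(v(x),f'(x)\bigr),\qquad x\in K_k'.
\]
The right side does not depend on $k$, so we have built a model of $f'$ of height $1/64$.

The last displayed map is within $3\delta$ of $v$, and hence within $4\delta$ of $\Phi$. The tracks of $h_k'$ have diameter at most $7\delta$, and the cells of the new grid have diameter at most $\delta$. Property (a) now gives $\|\Phi'-\Phi\|\le4\delta+7\delta+\delta=12\delta$. Claim~\ref{cl:refine} is proved.

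\medskip
\textbf{Step 7 (the feature map).}
Take a rooted tree in which every vertex has countably infinitely many children. Label the root $0$ and the other vertices $\nu=1,2,\dots$ in any order. By induction on the depth $k$, we attach to each vertex $\nu$ a function $f_\nu\in C(K)$ and a model of it of height $A_k:=64^{-k}$, with inner map $\Phi_\nu$.

At the root let $f_0\equiv1/2$, and let $z_j(t)=t$ with nodes at the integers. The grid vertex $y^0:=(1/2,1/2,-1/2)$ has $J(y^0)=[-1,2]$, so it lies in $\Gamma_0\cap\Gamma_1$. A one-point graph and the constant map $h_0\equiv y^0$, with $X_0=\{y^0\}$, give a model with $\Phi_0\equiv y^0$.

If $\nu$ has depth $k$, assign to its children a dense sequence of functions in the closed ball of radius $A_k/32$ about $f_\nu$. This is possible because $C(K)$ is separable. By Claim~\ref{cl:refine}, we can choose the model at each child $\nu'$ so that its zigzags are within $A_k$ of those at $\nu$, and the increment $D_{\nu'}:=\Phi_{\nu'}-\Phi_\nu$ satisfies
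\[
  \|D_{\nu'}\|\le4^{-\nu'}.
\]
Write $D_{\nu,j}$ for the coordinates of $D_\nu$, and define
\[
  \iota(x):=\bigl(2^\nu D_{\nu,j}(x)\bigr)_{\nu\ge1,\ 1\le j\le3}\in\ell^2.
\]
The coordinate with index $(\nu,j)$ is continuous and bounded by $2^{-\nu}$, so $\iota$ is continuous.

Now let $f\in C(K)$. An affine change of the values of $f$ can be absorbed in the $\zeta_j$, so we may assume $\|f-f_0\|\le1/32$. By density, there is a branch $0=\nu_0,\nu_1,\nu_2,\dots$ with $\|f-f_{\nu_k}\|\le A_k/32$ for all $k$. Let $w_j\in\ell^2$ have entries $2^{-\nu_k}$ at the indices $(\nu_k,j)$, $k\ge1$, and zeros elsewhere. Then $\|w_j\|\le1$, and the $j$-th coordinate of $\Phi_{\nu_k}$ converges uniformly to
\[
  y_j^0+\sum_{k\ge1}D_{\nu_k,j}=y_j^0+\langle w_j,\iota\rangle.
\]
Since $\sum_kA_k<\infty$, the zigzags along the branch converge uniformly on $\R$ to continuous functions $z_j^\infty$. Passing to the limit in \eqref{eq:error} yields
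\[
  f(x)=\sum_{j=1}^3z_j^\infty\bigl(y_j^0+\langle w_j,\iota(x)\rangle\bigr).
\]
This is the required representation, with $\zeta_j(t):=z_j^\infty(y_j^0+t)$. Finally, every continuous function on $K$ factors through $\iota$. So $\iota$ is injective, and by compactness it is an embedding.
\end{proof}

\section{Optimality (Baire category view)}\label{sec:lower}
For any continuous map $\iota$ from $K$ into a Hilbert space, the functions $\langle w,\iota\rangle$ lie in a $\sigma$-compact subset of $C(K)$, by the Arzel\`a--Ascoli theorem. The next result therefore covers every feature map.

\begin{theorem}[Two terms do not suffice]\label{thm:two}
Let $K$ be a compact metric space containing a homeomorphic copy of $Q=[0,1]^2$, and let $\mathcal U\subset C(K)$ be $\sigma$-compact. Then the functions
\[
  \zeta_1\circ u_1+\zeta_2\circ u_2,\qquad u_j\in\mathcal U,\quad\zeta_j\in C(\R),
\]
form a meager, and hence proper, subset of $C(K)$.
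\end{theorem}

\begin{proof}
Restriction $C(K)\to C(Q)$ is a continuous open map, so preimages of meager sets are meager. We may thus assume $K=Q$. Write $\mathcal U$ as an increasing union of compact sets $\mathcal U_N$, and put $u:=(u_1,u_2)$. Constant functions form a nowhere dense set, so we consider only nonconstant $u$. We cover the corresponding sums by countably many nowhere dense classes.

\medskip
\textbf{Step 1 (the image $u(Q)$ has empty interior).}
There are $N$, $j$, and an axis-parallel segment $[p,q]$ in the interior of $Q$ with rational endpoints, such that $u_j\in\mathcal U_N$ and $|u_j(p)-u_j(q)|\ge1/N$. Fix these data, and say the segment is horizontal.

Let $f_0\in C(Q)$ and $\eta>0$. Divide $[p,q]$ into $M$ parts so that $f_0$ oscillates by less than $\eta/2$ on a neighborhood of each. We show that for large $k$ no $f$ in our class is within $\eta/4$ of $f_0+\eta\sin(kx_2)$. This proves that the class is nowhere dense.

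Suppose there is such an $f$. On one of the $M$ parts, $u_j$ changes by at least $1/(NM)$. Translate this part vertically, by at most $4\pi/k$, to two heights where $\sin(kx_2)$ equals $-1$ and $1$. The translates bound a thin rectangle $R$. Let $k$ be large in terms of $\mathcal U_N$, $M$ and the chosen neighborhoods. By equicontinuity, $u_j$ takes disjoint sets of values on the two vertical sides of $R$. Also, $f$ takes disjoint sets of values on the two horizontal sides. Since $f$ factors through $u$, opposite sides of $R$ have disjoint images under $u$.

We now use three classical facts \cite[\S\S1.7--1.8]{engelking}. A compact planar set with empty interior has dimension at most $1$. In such a space, two pairs of disjoint closed sets can be separated by two disjoint closed separators. Finally, two closed sets that separate the two pairs of opposite sides of a rectangle must meet. Pulling back separators from $u(Q)$ to $R$ gives a contradiction.

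\medskip
\textbf{Step 2 (the image contains a rectangle).}
Fix $N$ and rational open intervals $V_1,V_2$. Consider the class of sums with
\[
  u_j\in\mathcal U_N,\qquad |\zeta_j|\le N,\qquad u(Q)\supset V_1\times V_2.
\]
Every remaining sum is in such a class, since $\zeta_j$ can be truncated outside the range of $u_j$. Suppose the closure of the class contains the closed ball of radius $\eta>0$ about some $f_0$.

Let $b_k(x):=\max_i\cos^2(\pi kx_i)$. This function equals $1$ on the union $L_k$ of the lines $x_i\in\frac1k\Z$, and it vanishes at the centers of the squares they bound. Choose sums $f_k=\zeta_1^k\circ u_1^k+\zeta_2^k\circ u_2^k$ in the class with
\[
  \|f_k-f_0-\eta b_k\|\to0.
\]
Pass to a subsequence along which $u^k\to u$ uniformly and the limits
\[
  M_j(V):=\lim_k\,\bigl(\sup\nolimits_V\zeta_j^k\bigr),\qquad
  m_j(V):=\lim_k\,\bigl(\inf\nolimits_V\zeta_j^k\bigr)
\]
exist for all rational open intervals $V$. By compactness, $u(Q)\supset V_1\times V_2$. Put $O_j:=M_j-m_j$. All intervals below are rational and open.

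Let $W_j\subset V_j$, and choose $x$ with $u(x)\in W_1\times W_2$. For large $k$, the map $u^k$ sends a fixed neighborhood of $x$ into $W_1\times W_2$. On this neighborhood $f_k$ oscillates by at least $\eta-o(1)$. Hence $O_1(W_1)+O_2(W_2)\ge\eta$. Since $W_1,W_2$ are arbitrary, we may assume, exchanging the indices if necessary, that
\begin{equation}\label{eq:osc}
  O_1(W)\ge\eta/2\qquad\text{for all }W\subset V_1.
\end{equation}

\medskip
\textbf{Step 3 (both nonlinearities oscillate).}
Suppose that $O_2(W_2)=\eta/2-\theta$ for some $W_2\subset V_2$ and $\theta>0$. On the relatively open set $u^{-1}(V_1\times W_2)$, the function $u_1$ takes uncountably many values, so it is not locally constant. This set therefore contains a closed axis-parallel square $Q'$ on which $u_1$ is nonconstant and $f_0$ oscillates by less than $\theta$.

For large $k$, the sets $L_k\cap Q'$ are connected and increasingly dense in $Q'$. Hence $u_1^k(L_k\cap Q')$ contains a fixed interval $W\subset V_1$. On $L_k\cap Q'$ we have $u_2^k\in W_2$ and
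\[
  \zeta_1^k\circ u_1^k=f_0+\eta-\zeta_2^k\circ u_2^k+o(1).
\]
It follows that $O_1(W)<\theta+O_2(W_2)=\eta/2$, contrary to \eqref{eq:osc}. Thus $O_2(W)\ge\eta/2$ for all $W\subset V_2$ as well.

\medskip
\textbf{Step 4 (too many peaks).}
Set $\theta:=\eta/20$. Choose $W_j\subset V_j$ so that $c_j:=M_j(W_j)$ is within $\theta$ of the infimum of $M_j$ over subintervals of $V_j$. Then every $W\subset W_j$ satisfies
\[
  M_j(W)\ge c_j-\theta,\qquad m_j(W)\le c_j-10\theta.
\]
Choose $\rho>0$ so that $f_0$ oscillates by less than $\theta$ on sets of diameter at most $3\rho$. Choose $\ell$ so that among any $\ell$ points of $Q$, two are within distance $\rho$.

For large $k$ we have $\zeta_j^k\le c_j+\theta$ on $W_j$. There are also $2\ell+1$ points of $W_j$, in increasing order, at which $\zeta_j^k$ is alternately at most $c_j-9\theta$ and at least $c_j-2\theta$. Put $c:=c_1+c_2$. We obtain $\ell$ rectangles in $W_1\times W_2$ with disjoint interiors, such that $\zeta_1^k(y_1)+\zeta_2^k(y_2)$ is at most $c-8\theta$ on their boundaries and at least $c-4\theta$ at an interior point of each.

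These $\ell$ interior points have preimages under $u^k$, and two of the preimages, $x$ and $x'$, are within distance $\rho$. Join each of them to its nearest line of $L_k$ by a perpendicular segment; $b_k$ does not decrease along these segments. Then join the two feet inside $L_k$. For large $k$ this gives a path from $x$ to $x'$ of diameter at most $3\rho$, on which $b_k\ge\min\{b_k(x),b_k(x')\}$. On this path
\[
  f_k\ge\min\{f_k(x),f_k(x')\}-\theta-o(1)\ge c-6\theta.
\]
But the image of the path under $u^k$ meets the boundary of one of the rectangles, and there $f_k\le c-8\theta$. This contradiction shows that the class in Step~2 is nowhere dense.
\end{proof}

\section{Applications}

\subsection{Exact representation on subsets of $H^n$}

\begin{corollary}\label{cor:H}
Let $H$ be infinite-dimensional, let $K\subset H^n$ be compact, and let $\varepsilon>0$. There is a homeomorphism of $K$ onto a set $\widetilde K\subset H^n$, moving each point by less than $\varepsilon$, such that every $f\in C(\widetilde K)$ has the form
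\[
  f(x_1,\dots,x_n)=\sum_{j=1}^3\zeta_j\Bigl(\sum_{i=1}^n\varphi_{ji}(x_i)\Bigr),
  \qquad\varphi_{ji}\in H^*,\quad\zeta_j\in C(\R).
\]
\end{corollary}

\begin{proof}
As in \cite{kp}, take a finite-rank orthogonal projection $P$ of $H^n$ with $\|x-Px\|<\varepsilon/2$ on $K$. Let $U\colon\ell^2\to\ker P$ be a linear isometry. Put $\widetilde x:=Px+c\,U\iota(x)$, where $c>0$ satisfies $c\max_K\|\iota\|<\varepsilon/2$. The map $x\mapsto\widetilde x$ is an embedding, and $\langle w,\iota(x)\rangle=\langle Uw/c,\widetilde x\rangle$ for every $w\in\ell^2$. Apply Theorem~\ref{thm:main} and split each vector $Uw_j/c$ into its $n$ components.
\end{proof}

If $H$ is separable, one feature map serves all compact subsets of $H^n$ at once. Inject $H^n$ continuously into the Hilbert cube and compose with the embedding that Theorem~\ref{thm:main} gives for the cube. A continuous functional on any compact subset extends to the cube by Tietze's theorem.

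\subsection{Kernel models}
The reproducing kernel Hilbert space $\mathcal H$ of the continuous kernel $\langle\iota(x),\iota(x')\rangle$ consists of the functions $\langle w,\iota\rangle$. No reproducing kernel Hilbert space contains all continuous functions on an uncountable compact metric space \cite{steinwart}. Theorem~\ref{thm:main} shows that three learned link functions close this gap:
\[
  C(K)=\{\zeta_1\circ u_1+\zeta_2\circ u_2+\zeta_3\circ u_3:\ u_j\in\mathcal H,\ \zeta_j\in C(\R)\}.
\]
If $K$ contains a disc, then by Theorem~\ref{thm:two} no continuous kernel achieves this with two.

\subsection{Relation to Kolmogorov--Arnold networks}
The representation is a fixed feature layer followed by three neurons with learnable weights and learnable activations, as in Kolmogorov--Arnold networks \cite{kan,funkan}. Our construction gives $|\langle w_j,\iota\rangle|\le1/3$, so the three neurons can share one activation:
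\[
  f(x)=\sum_{j=1}^3\zeta\bigl(\langle w_j,\iota(x)\rangle+j\bigr).
\]
Neither kind of parameter can be frozen. With fixed weights, Sternfeld's bound $r\ge2\dim K+1$ applies when $\dim K\ge2$. With fixed activations, the models lie in a $\sigma$-compact subset of $C(K)$, which is proper when $K$ is infinite. Unlike Kolmogorov's inner functions on a cube, the feature map acts on the whole input and is not a sum of functions of the separate variables.

\paragraph{Remark on the literature.}
The closest earlier results are those of Kolmogorov, Ostrand and Sternfeld \cite{kolmogorov,ostrand,sternfeld} on fixed inner functions, and that of Feng and Gartside \cite{fg}. The latter let the inner functions be selected from a family, and show that the family must have the cardinality of the continuum when $K$ is infinite-dimensional. Theorem~\ref{thm:main} shows that it can nevertheless be equicontinuous, with only three members used at a time. We know of no earlier dimension-independent bound of this kind. Ridge functions are surveyed in \cite{pinkus,ismailov}. Recent quantitative results on compact subsets of infinite-dimensional spaces, such as \cite{sonoda,liushen}, concern approximation by networks whose size grows with the accuracy.

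Staircase inner functions and the successive correction of outer functions go back to Kolmogorov. The map $T$ in Claim~\ref{cl:fold} is a limit of homeomorphisms in the manner of Bing's shrinking \cite{bing}. It was suggested by the known phenomenon that two dendrites glued along a space-filling curve can form a surface \cite{milnor}.

\section{Conclusion}
After one fixed embedding, three learned linear measurements and three scalar nonlinearities represent every continuous functional on a compact metric space exactly. The number three is optimal for every space containing a disc, from the square to the Hilbert cube. The growth of the number of terms with the dimension in the Kolmogorov--Ostrand theorem is thus a consequence of fixing the measurements in advance.

The result is an existence theorem. It gives no training algorithm and no useful modulus of continuity for the feature map. A natural next question is how many terms are needed on $[0,1]^d$ when the inner functions may depend on $f$ but must be H\"older with a prescribed exponent.

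\begin{thebibliography}{99}
\bibitem{bing} R.~H. Bing. A homeomorphism between the 3-sphere and the sum of two solid horned spheres. \emph{Ann. of Math.} 56 (1952).
\bibitem{engelking} R.~Engelking. \emph{Dimension Theory}. North-Holland, 1978.
\bibitem{fg} Z.~Feng and P.~Gartside. Minimal size of basic families. \emph{Topology Appl.} 158 (2011).
\bibitem{ismailov} V.~Ismailov. Notes on ridge functions and neural networks. arXiv:2005.14125.
\bibitem{kaufman} R.~Kaufman. Linear superpositions of smooth functions. \emph{Proc. Amer. Math. Soc.} 46 (1974).
\bibitem{kolmogorov} A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114 (1957).
\bibitem{kp} A.~Krylov and M.~Penkin. Universal approximation of continuous functionals on compact subsets via linear measurements and scalar nonlinearities. arXiv:2602.03290.
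\bibitem{liushen} R.~Liu and J.~Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709.
\bibitem{kan} Z.~Liu et al. KAN: Kolmogorov--Arnold networks. arXiv:2404.19756.
\bibitem{milnor} J.~Milnor. Pasting together Julia sets: a worked out example of mating. \emph{Experiment. Math.} 13 (2004).
\bibitem{ostrand} P.~A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.} 71 (1965).
\bibitem{funkan} M.~Penkin and A.~Krylov. FunKAN: Functional Kolmogorov--Arnold network for medical image enhancement and segmentation. arXiv:2509.13508.
\bibitem{pinkus} A.~Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.
\bibitem{sonoda} S.~Sonoda, L.~Galimberti, Y.~Xu, I.~Ishikawa and M.~Ikeda. Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform. arXiv:2610.24293.
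\bibitem{steinwart} I.~Steinwart. Reproducing kernel Hilbert spaces cannot contain all continuous functions on a compact metric space. arXiv:2002.03171.
\bibitem{sternfeld} Y.~Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. \emph{Israel J. Math.} 50 (1985).
\bibitem{vh} A.~G. Vitushkin and G.~M. Henkin. Linear superpositions of functions. \emph{Russian Math. Surveys} 22 (1967).
\end{thebibliography}

\appendix

\section{Sets containing a smooth surface}\label{app:smooth}
For fixed smooth inner functions, the following obstruction is due to Vitushkin and Henkin \cite{vh}. We adapt Kaufman's Riemann--Lebesgue argument \cite{kaufman} to learned measurements.

\begin{theorem}[Smooth sets admit no finite representation]
Let $K$ be a compact subset of a Hilbert space, and suppose it contains the image of an injective $C^1$ map $\gamma$ of $Q=[0,1]^2$. Then the finite sums $\sum_{j=1}^r\zeta_j(\langle w_j,\cdot\rangle)$, with arbitrary $r$, $w_j$ and $\zeta_j\in C(\R)$, form a meager subset of $C(K)$.
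\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:two}, it suffices to work in $C(Q)$, with $u_j:=\langle w_j,\gamma\rangle$.

\medskip
\textbf{Step 1 (countably many classes).}
Given a sum, pass to smaller and smaller squares until each $\nabla u_j$ vanishes either identically or nowhere. Choose a nonzero rational vector $e$ that is not orthogonal to any of the nonzero gradients at the center, and shrink once more. We obtain a rational square $Q'$ and an integer $N$ such that each $u_j$ is either constant on $Q'$ or satisfies $|\partial_eu_j|\ge1/N$ there. We may also assume that $r$, $\|w_j\|$ and $\|\zeta_j\|$ are at most $N$. Fix $Q'$, $e$ and $N$. We show that the corresponding class is nowhere dense.

\medskip
\textbf{Step 2 (an oscillating test).}
Let $t(x)$ be a nonzero linear form with $t(e)=0$. Let $\chi\ge0$ be continuous, supported in the interior of $Q'$, with integral $1$. If the class were dense in a ball about $f_0$, then for some $\eta>0$ it would contain sums
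\[
  f_k=\sum_j\zeta_j^k\circ u_j^k=f_0+\eta\cos(kt)+o(1).
\]
These satisfy $\int\chi f_ke^{ikt}\,dx\to\eta/2$.

Pass to a subsequence along which $r$ and the set of constant terms are fixed. By the Arzel\`a--Ascoli theorem, we may also assume that $u_j^k\to u_j$ in $C^1$. The constant terms contribute $o(1)$ to the integral. For any other $j$, the maps $(u_j^k,t)$ are $C^1$ diffeomorphisms of $Q'$ onto their images, and they converge in $C^1$ to the diffeomorphism $(u_j,t)$. Hence the densities $\rho_k$ of the images of $\chi\,dx$ converge in $L^1(\R^2)$ to a density $\rho$. Therefore
\[
  \Bigl|\int\chi\,\zeta_j^k(u_j^k)\,e^{ikt}\,dx\Bigr|
  \le N\|\rho_k-\rho\|_{L^1}+N\int\Bigl|\int\rho(s,t)e^{ikt}\,dt\Bigr|\,ds.
\]
The right side tends to zero by the Riemann--Lebesgue lemma and dominated convergence. This contradicts the limit $\eta/2$.
\end{proof}

\end{document}
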